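\documentclass[3p]{elsarticle}
\usepackage{amsthm,amssymb,amsmath,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\Bone}{{\bm 1}}
\newcommand{\tF}{{\rm F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\JR}{\mathcal{J}_{\rm R}}
\newcommand{\JE}{\mathcal{J}_{\rm E}}
\newcommand{\JS}{\mathcal{J}^{\rm e}_{\rm S}}

\begin{document}
\begin{frontmatter}
\title{Exact Layer Separation Model with an Optimal Number of Auxiliary Variables for Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, we study the consistency of layer separation (LySep) models for physics-informed neural networks (PINNs). For three-layer networks and second-order linear equations in dimension $d$, Liu and Gu bounded the PINN loss by $O(d)$ times a LySep loss. We construct a continuously differentiable LySep loss for which the constant is exactly one. It applies to networks of every depth and to scalar equations of every order, linear or nonlinear. Its stationary points, local minimizers and global minimizers correspond one-to-one to those of the PINN loss. The model has $2\rho$ auxiliary variables per neuron and feature point, where $\rho$ is the dimension of the space spanned by the symbols of the equation and their derivatives; for second-order elliptic equations, $\rho=d+2$. A reduced model with $\rho$ variables has constant $1+\varepsilon$. For linear equations, we prove that both counts are optimal in the interior layers of wide networks.
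\end{abstract}
\end{frontmatter}

\section{Introduction}
Neural networks are a common choice of trial functions for partial differential equations (PDEs) in high dimensions, where meshes are too expensive. In the physics-informed neural network (PINN) model \cite{Raissi}, the parameters $\theta$ of a network are found from
\begin{equation}\label{eq:J}
\min_\theta\ \J(\theta):=\frac1N\sum_{n=1}^N R_n(\theta)^2,
\end{equation}
where $R_n$ is the residual of the equation at a feature point $\bx_n\in\R^d$. The residual is a deeply nested function of $\theta$. Carreira-Perpi\~n\'an and Wang \cite{CW} removed such nesting by treating the output of each layer as an auxiliary variable and penalizing the relations between neighboring layers. This raises the question of consistency: does a small penalized loss force a small original loss?

In \cite{LGN}, Liu, Gu and Ng obtained consistency by letting the penalty weights depend on the variables. For depth $L$, their constants are $O(L)$ for regression and $O(dL^2)$ for first-order linear PDEs, up to factors determined by the activation. In \cite{LG}, Liu and Gu developed this layer separation (LySep) model for second-order linear PDEs and $L=3$. Their main result \cite[Theorem 2.1]{LG} is
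\begin{equation}\label{eq:old}
\J\le 2(d+1)\,C\,\JS,
\end{equation}
where $\JS$ is their elliptic LySep loss and $C$ depends on the activation ($C=14$ for the sine). Extensions to deeper networks, higher orders and nonlinear equations are suggested there but not carried out. A later bound for the cross-entropy loss \cite{LNG} has a constant of order $\sqrt L$. An inequality like \eqref{eq:old} guarantees only that a global minimizer of the LySep loss is optimal for $\J$ up to a factor $O(d)$. It does not relate the stationary points of the two losses.

In this work, we prove the following results.
\begin{itemize}
\item For every depth and every scalar PDE of any order with a $C^1$ nonlinearity, there is an explicit $C^1$ LySep loss $\JE$ with $\J\le\JE$, and equality holds exactly when all relations between layers are satisfied (Theorem \ref{thm:exact}). No variable is assumed to be bounded.
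\item The stationary points, local minimizers and global minimizers of $\JE$ are precisely those of $\J$, completed by the corresponding auxiliary variables (Theorem \ref{thm:stat}).
\item The loss $\JE$ uses $2\rho$ variables per neuron and feature point, with $\rho$ defined in \eqref{eq:rho}. With $\rho$ variables the constant $1+\varepsilon$ is attainable (Theorem \ref{thm:red}). For linear equations and the interior layers of wide networks, no separation exists with fewer than $\rho$ variables, and no quadratic penalty gives constant one with fewer than $2\rho$ (Theorem \ref{thm:lower}).
\end{itemize}
A change of loss is unavoidable, since the factor $d$ in \eqref{eq:old} cannot be removed for $\JS$ (Proposition \ref{prop:old}).

Several ingredients are known. Adding multipliers as variables and penalizing their equations is the exact augmented Lagrangian of Di Pillo and Grippo \cite{DG}, which in its classical form is exact on a compact set for a large enough penalty parameter. That an adjoint correction leaves a second-order error is the principle of \cite{PG}. Multipliers of layer constraints are known to be back-propagated derivatives; see \cite{SG} for a recent use. Nonsmooth exact penalties for network training appear in \cite{CHP,LLC}. The algebra in Section \ref{sec:aux} is Macaulay's apolar algebra \cite{IK}, on which smooth functions act as on any Weil algebra \cite{KMS}. For second-order operators it reproduces the forward Laplacian scheme and its generalization \cite{FL,DOF}; see \cite{Dangel} for a related reduction at higher orders. Our lower bound builds on the mixed Hessian argument of Abelson \cite{Abelson}. The contributions here are the explicit weights that give global exactness for PDE residuals, and the matching counts $\rho$ and $2\rho$.

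Section \ref{sec:model} presents the models, their consistency and an algorithm. Section \ref{sec:examples} specializes them to elliptic and time-dependent equations. Section \ref{sec:opt} states the optimality results, and Section \ref{sec:concl} concludes. The proofs of the theorems are collected in the appendices.

\section{Partial Differential Equations of Arbitrary Order}\label{sec:model}

\subsection{Fully Connected Neural Network}
We consider networks of depth $L\ge2$ and width $M$,
\[
\phi(\bx;\theta)=W_L\sigma(W_{L-1}\sigma(\cdots\sigma(W_1\bx+b_1)\cdots)+b_{L-1})+b_L,
\]
with $W_1\in\R^{M\times d}$, $W_2,\dots,W_{L-1}\in\R^{M\times M}$ and $W_L\in\R^{1\times M}$. We put $\theta_l=(W_l,b_l)$ and $\theta=(\theta_1,\dots,\theta_L)$. The symbol $*$ denotes the entrywise product and $\Bone$ the all-one vector.

\subsection{PINN Model for General Equations}
Let $k\ge1$. The residuals in \eqref{eq:J} are assumed to have the form
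\begin{equation}\label{eq:res}
R_n(\theta)=\mathcal F_n\big(P_{n,1}(\partial)\phi(\bx_n;\theta),\dots,P_{n,\nu}(\partial)\phi(\bx_n;\theta)\big),
\end{equation}
where $\mathcal F_n\in C^1(\R^\nu)$, and the symbols $P_{n,j}$ are polynomials of degree at most $k$, not all zero for any $n$. The dependence on $n$ accommodates variable coefficients, boundary residuals and trial functions $\chi\phi$ with a prescribed factor $\chi$. In the \emph{linear} case, $\nu=1$ and $\mathcal F_n(t)=t-y_n$.

Each feature point has its own auxiliary variables. We therefore fix one point $\bx$ and drop the index $n$, restoring it only in sums over $n$.

\subsection{Layer Separation with Auxiliary Variables}\label{sec:aux}
First, we decide which derivatives of a neuron to store. Define
\begin{equation}\label{eq:rho}
\mathcal V=\operatorname{span}\{\partial^\alpha P_j:\ |\alpha|\ge0,\ 1\le j\le\nu\},\qquad \rho=\dim\mathcal V.
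\end{equation}
Let $\T$ be the algebra of real polynomials in $\xi\in\R^d$ in which terms of degree above $k$ are discarded. The pairing $\langle P,g\rangle=(P(\partial)g)(0)$ is nondegenerate on polynomials of degree at most $k$, and $\langle P,\xi_ig\rangle=\langle\partial_iP,g\rangle$. Hence
\[
I=\{g\in\T:\ \langle P,g\rangle=0\text{ for all }P\in\mathcal V\}
\]
is an ideal, and $\A=\T/I$ is a commutative algebra of dimension $\rho$. Since $1\in\mathcal V$, every $v\in\A$ has a well-defined constant term $v^0$. We write $v^+=v-v^0$. A function $\tau\in C^k(\R)$ acts on $\T$ and on $\A$ by
\begin{equation}\label{eq:act}
\tau(v)=\sum_{j=0}^k\frac{\tau^{(j)}(v^0)}{j!}(v^+)^j.
\end{equation}
This is the composition rule for Taylor polynomials, and it commutes with the quotient map. If $\tau\in C^{k+1}$, termwise differentiation shows that the differential of $v\mapsto\tau(v)$ is multiplication by $\tau'(v)$.

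We give $\T$ the Euclidean norm $\|\sum_\alpha g_\alpha\xi^\alpha\|^2=\sum_\alpha\frac{\alpha!}{|\alpha|!}g_\alpha^2$, which is the Bombieri norm \cite{BBEM} in each degree. The norm of $v\in\A$ is the least norm of a representative, and is again Euclidean. For vectors and tuples of vectors, the squared norms of the entries are added.

The residual \eqref{eq:res} depends only on the class $v\in\A$ of the Taylor polynomial of $\phi(\bx+\xi;\theta)$. Thus $R=F(v)$ with $F\in C^1(\A)$. Fix a positive nondecreasing $C^1$ function $\mu$ such that
\begin{equation}\label{eq:mu}
\max\{F(0)^2,\ \|\nabla F(v)\|^2\}\le\mu(\|v\|^2)\qquad\text{for all }v\in\A.
\end{equation}
One always exists, for instance $\mu(r)=1+F(0)^2+\int_r^{r+1}\max_{\|v\|^2\le s}\|\nabla F(v)\|^2\,ds$. In the linear case, $F(v)=\lambda(v)-y$ with $\lambda=\langle P,\cdot\rangle$, and we take the constant $\mu=\max\{y^2,\|\lambda\|^2\}$.

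Next, we introduce auxiliary variables $a_1,\dots,a_{L-1}\in\A^M$. With the convention $\sigma(a_0):=\bx+\xi$, their defects and the output are
\begin{equation}\label{eq:e}
e_l=a_l-W_l\sigma(a_{l-1})-b_l\quad(1\le l<L),\qquad a_L:=W_L\sigma(a_{L-1})+b_L.
\end{equation}
If $e=(e_1,\dots,e_{L-1})$ vanishes, then $F(a_L)=R(\theta)$. Let $B\ge1$ be the bound on the activation specified in the theorems below. The weights are built from the positive numbers $\Gamma,T,\eta$ given by
\begin{equation}\label{eq:weights}
\Gamma^2=64L^3\prod_{l=1}^{L-1}(1+B^2\|W_l\|_\tF^2),\qquad
T^2=\Gamma^2(1+\|e^+\|^2),\qquad
\eta^2=1+B^2M\|W_L\|_\tF^2+b_L^2.
\end{equation}
For $\varepsilon>0$, the \emph{reduced LySep loss} is
\begin{equation}\label{eq:JR}
\JR=\frac1N\sum_{n=1}^N\Big[F(a_L)^2+\varepsilon^{-1}\Gamma^2\eta^2T^{2k}\mu(\eta^2T^{2k})\,\|e\|^2\Big]_n.
\end{equation}

\begin{thm}\label{thm:red}
Suppose $\sigma\in C^k(\R)$, $|\sigma^{(j)}|\le B$ for $0\le j\le k$, and $\sigma^{(k)}$ is $B$-Lipschitz. Then, for all parameters and auxiliary variables,
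\[
\J\le(1+\varepsilon)\JR.
\]
Moreover, $\JR=\J$ when all defects vanish.
\end{thm}

For $k=2$, these are the activations allowed in \cite[Theorem 2.1]{LG}. The content of Theorem \ref{thm:red} is its range and its number of variables. The constant approaches one only because the penalty is multiplied by $\varepsilon^{-1}$.

To reach the constant one with finite weights, we cancel the first-order effect of $e$ on the output. We introduce further auxiliary variables $p_1,\dots,p_{L-1}\in\A^M$, put $p_L:=1$, and define
\begin{equation}\label{eq:f}
f_l=p_l-\sigma'(a_l)*(W_{l+1}^\top p_{l+1})\quad(1\le l<L),\qquad
\tilde a=a_L-\sum_{l=1}^{L-1}p_l^\top e_l,
\end{equation}
with all products taken in $\A$. The penalty at one point is
\begin{equation}\label{eq:Pi}
\Pi=3\Gamma^2T^{2k}(1+\Gamma^2\|e\|^2)\,\mu\big(2T^{2k}(\eta^2+\Gamma^2\delta^2)\big)\,\delta^2,
\qquad \delta^2=\eta^2\|e\|^2+(1+\|e\|^2)\|f\|^2.
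\end{equation}
It vanishes if and only if $e=f=0$. The \emph{exact LySep loss} is
\begin{equation}\label{eq:JE}
\JE=\frac1N\sum_{n=1}^N\big[F(\tilde a)^2\big]_n+\mathcal P,\qquad \mathcal P=\frac1N\sum_{n=1}^N\Pi_n.
\end{equation}
As in \cite{LG}, no activation is composed with another. Every defect and every summand of $\tilde a$ involves two neighboring layers only, and the weights are functions of norms.

Let $z$ collect all $a_l$ and $p_l$ at all points. Given $\theta$ and arbitrary defects, \eqref{eq:e} determines the $a_l$ in increasing order and \eqref{eq:f} determines the $p_l$ in decreasing order. Let $z^*(\theta)$ be the result for zero defects. The next two theorems are our main consistency results.

\begin{thm}\label{thm:exact}
Suppose $\sigma\in C^{k+2}(\R)$ and $|\sigma^{(j)}|\le B$ for $0\le j\le k+2$. Then $\JE$ is continuously differentiable and, for all $\theta$ and $z$,
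\begin{equation}\label{eq:main}
\J(\theta)+\tfrac12\mathcal P(\theta,z)\le\JE(\theta,z)\le\J(\theta)+\tfrac32\mathcal P(\theta,z).
\end{equation}
In particular, $\J\le\JE$, with equality if and only if $z=z^*(\theta)$.
\end{thm}

\begin{thm}\label{thm:stat}
Under the same hypothesis, $z^*(\theta)$ is the only stationary point of $\JE(\theta,\cdot)$ for every $\theta$. A pair $(\theta,z)$ is a stationary point (respectively, local minimizer, global minimizer) of $\JE$ if and only if $z=z^*(\theta)$ and $\theta$ is a stationary point (respectively, local minimizer, global minimizer) of $\J$.
\end{thm}

These theorems require one more derivative of $\sigma$ than Theorem \ref{thm:red}. The sine, hyperbolic tangent and logistic functions qualify for every $k$. The proofs are in \ref{app:upper}.

\subsection{Implementation}
Suppose the equation is linear, so that $\mu$ is constant. Then $\JR$ is a convex quadratic in $(W_L,b_L)$. It is also a convex quadratic in the hidden biases, because $e^+$ does not involve them. So the variables updated in closed form in \cite{LG} keep closed-form updates.

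In $\JE$, both $\tilde a$ and $f$ are affine in $(W_L,b_L,\{p_l\})$, while $e$, $\Gamma$ and $T$ do not depend on this block. Hence $\JE$ is a convex quadratic in the whole block. In the hidden biases it is a convex quartic. This suggests alternating the following two steps.
\begin{enumerate}
\item Minimize $\JE$ over $(W_L,b_L,\{p_l\})$ by linear least squares.
\item Take a gradient step in the other variables, with the largest step size $h\in\{1,\frac12,\frac14,\dots\}$ that lowers $\JE$ by at least $\frac h2\|\nabla\JE\|^2$.
\end{enumerate}
After Step 1 the gradient in the first block is zero, so Step 2 is a full gradient step. Near a nonstationary point, continuity of the gradient shows that all step sizes below a fixed threshold pass the test. Each visit to such a neighborhood therefore lowers $\JE\ge0$ by a fixed amount, which can happen only finitely often. Thus every accumulation point of the iterates produced by Step 1 is stationary for $\JE$. By Theorem \ref{thm:stat}, its parameters are stationary for the PINN loss itself.

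\section{Elliptic and Time-dependent Partial Differential Equations}\label{sec:examples}

\subsection{Elliptic Equations}
In \cite{LG}, the equation $\nabla\cdot(c\nabla u)=y$ with $c>0$ is solved in the unit ball with the trial function $(\|\bx\|_2^2-1)\phi$. At an interior point the symbol has the form
\[
P(\zeta)=K+\sum_{i=1}^dK_i\zeta_i+\hat K\|\zeta\|_2^2,\qquad \hat K=c(\bx)(\|\bx\|_2^2-1)\ne0.
\]
So $\mathcal V$ is spanned by $1,\zeta_1,\dots,\zeta_d,\|\zeta\|_2^2$, and $\rho=d+2$. An element of $\A$ is a triple $(v,\bd,q)$ consisting of a value, a gradient and a Laplacian, with
\begin{gather*}
(v,\bd,q)(\bar v,\bar\bd,\bar q)=(v\bar v,\ v\bar\bd+\bar v\bd,\ v\bar q+\bar vq+2\bd\cdot\bar\bd),\\
\tau(v,\bd,q)=\big(\tau(v),\ \tau'(v)\bd,\ \tau'(v)q+\tau''(v)\|\bd\|_2^2\big),\qquad
\|(v,\bd,q)\|^2=v^2+\|\bd\|_2^2+\frac{q^2}{4d}.
\end{gather*}
Here $\|\lambda\|^2=K^2+\sum_iK_i^2+4d\hat K^2$. Theorem \ref{thm:exact} replaces the constant $2(d+1)C$ in \eqref{eq:old} by one, at every depth.

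\subsection{Time-dependent and High-order Equations}
Time is treated as one more input of the network. If a second-order symbol has quadratic part $\zeta^\top Q\zeta$ with $Q\ne0$ symmetric, then $\mathcal V$ is spanned by the symbol, the entries of $Q\zeta$ and the constants. Hence $\rho=\rank Q+2$, which gives Table \ref{tab}. The nonlinear equation $u_t-\Delta u+H(t,\bx,u,\nabla u)=0$ has the symbols $\zeta_0-\|\zeta\|_2^2$, $\zeta_1,\dots,\zeta_d$ and $1$, so it also has $\rho=d+2$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{2}{c}{Model of \cite{LG}, $L=3$}&\multicolumn{2}{c}{$\JR$, any $L$}&\multicolumn{2}{c}{$\JE$, any $L$}\\
Equation&variables&constant&variables&constant&variables&constant\\\midrule
Elliptic&$2d+1$&$(2d+2)C$&$d+2$&$1+\varepsilon$&$2d+4$&$1$\\
Parabolic&$2d+2$&$(2d+3)C$&$d+2$&$1+\varepsilon$&$2d+4$&$1$\\
Hyperbolic&$2d+3$&$(2d+4)C$&$d+3$&$1+\varepsilon$&$2d+6$&$1$\\
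\bottomrule
\end{tabular}
\caption{\em Auxiliary variables per neuron and interior point in $d$ space dimensions. The counts for \cite{LG} refer to its second hidden layer; its first hidden layer stores no second derivatives.}\label{tab}
\end{table}

For a linear equation of order $k$ in $d$ variables, the derivatives of $P$ of order at least $\lceil k/2\rceil$ have degree at most $\lfloor k/2\rfloor$. Counting the other derivatives separately gives
\[
\rho\le\binom{d+\lfloor k/2\rfloor}{d}+\binom{d+\lceil k/2\rceil-1}{d}.
\]
For fixed $k$ this is $O(d^{\lfloor k/2\rfloor})$, whereas there are $\binom{d+k}{k}$ partial derivatives of order at most $k$.

\section{Optimality of the Models}\label{sec:opt}

\subsection{The Constant and the Weights}
We first show that \eqref{eq:old} cannot be made independent of the dimension.

\begin{prop}\label{prop:old}
Consider the loss $\JS$ of \cite{LG} with one interior feature point and $y\ne0$. If $\J\le C'\JS$ for all values of the variables, then $C'\ge1+d\sup|\sigma'|^2$.
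\end{prop}
\begin{proof}
The second-derivative variables $q_1,\dots,q_d$ of \cite{LG} enter the residual through $\hat KW_3(\sigma'(a_2)*\sum_iq_i)$, and their defects have weight $\hat K^2\|W_3\|_\tF^2$. They occur in no other defect. Take $W_2=0$, $b_2=t_0\Bone$, $W_3\ne0$, and $b_3$ such that $\phi\equiv0$. Then $\J=y^2$, and the true value of each $q_i$ is zero. Put $q_i=sW_3^\top/(\hat K\|W_3\|_\tF^2)$ and give the other auxiliary variables their true values. Then $\JS=(d\sigma'(t_0)s-y)^2+ds^2$, whose minimum over $s$ is $y^2/(1+d\sigma'(t_0)^2)$. Since $t_0$ is arbitrary, the claim follows.
\end{proof}

In the linear case, the weight in \eqref{eq:JR} contains the power $\Gamma^{2k+2}$. This exponent is also necessary. Take $d=M=1$, $L=3$, $\sigma=\sin$, $P(\zeta)=\zeta^k$ and $x=y=0$. Let $W_1=W_3=1$, $W_2=w\to\infty$, $b_1=b_3=0$, and choose $b_2$ with $\sin^{(k)}(b_2)=1$. For a real defect $e_1$ and $e_2=0$, the chain rule gives
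\[
F(a_L)=w^k\cos^k(e_1)\sin^{(k)}(w\sin e_1+b_2)+O(w^{k-1}).
\]
Thus $R\sim w^k$, while $F(a_L)=O(w^{k-1})$ for $e_1=\pi/(2w)$. Any inequality $R^2\le C'(F(a_L)^2+\omega\|e\|^2)$ with fixed $C'$ forces $\omega$ to be at least of order $w^{2k+2}$ at these points.

\subsection{The Number of Auxiliary Variables}
We now allow auxiliary variables of any kind. Fix the residual $R$ of a linear equation at one point, and let $d$ count all inputs, including time. A \emph{separation} of $R$ consists of variables $z_l\in\R^{m_l}$ for $1\le l<L$, and of $C^1$ functions
\[
r_l(\theta_l,z_{l-1},z_l)\quad\text{(scalar)},\qquad G_l(\theta_l,z_{l-1},z_l)\quad\text{(vector)},\qquad 1\le l\le L,
\]
where $z_0$ and $z_L$ are absent. With $r=\sum_lr_l$ and $G=(G_1,\dots,G_L)$, we require that
\begin{itemize}
\item[(a)] there is a $C^1$ map $\theta\mapsto z(\theta)$ with $G(\theta,z(\theta))=0$;
\item[(b)] $r(\theta,z)=R(\theta)$ whenever $G(\theta,z)=0$.
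\end{itemize}
The separation is \emph{exact} if there is a locally bounded weight $\omega(\theta,z)\ge0$ such that
\begin{equation}\label{eq:exactdef}
R(\theta)^2\le r(\theta,z)^2+\omega(\theta,z)\|G(\theta,z)\|^2\qquad\text{for all }\theta,z.
\end{equation}
Different weights for different defects are covered by taking their maximum. For smooth $\sigma$, the models of \cite{LG} are separations, and so are ours. In particular, $\JE$ gives an exact separation with $z_l=(a_l,p_l)$, $G_l=(e_l,f_{l-1})$, $r_l=-\lambda(p_l^\top e_l)$ for $l<L$, and $r_L=\lambda(a_L)-y$. Here $f_0$ and $e_L$ are omitted.

\begin{thm}\label{thm:lower}
Suppose $\sigma\in C^\infty(\R)$ is not a polynomial, $M\ge\max\{\rho,d+1\}$, and $2\le l\le L-2$. Then every separation satisfies $m_l\ge\rho(M-d)$, and every exact separation satisfies $m_l\ge2\rho(M-d)$.
\end{thm}

The proof is in \ref{app:lower}. Our two models have $m_l=\rho M$ and $m_l=2\rho M$. If each neuron carries an integer number $m$ of variables and $M>2\rho d$, the theorem gives $m\ge\rho$, and $m\ge2\rho$ in the exact case. So both counts are attained. For example, in such networks with $L\ge4$, no elliptic model with the $2d+1$ variables per neuron of \cite{LG} can have constant one, whatever its defects and weights.

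\section{Conclusion}\label{sec:concl}
We have constructed a differentiable layer separation loss with consistency constant one and with the same stationary points as the PINN loss, for any depth and any order. For linear equations and the interior layers of wide networks, separation takes $\rho$ variables per neuron and exact separation takes $2\rho$.

The results are theoretical, and we report no experiments. The weights come from worst-case estimates and can be very large, so smaller ones may work better in computation. Exactness also means that every local minimizer of $\J$ survives. The optimal counts for nonlinear equations and for the first and last hidden layers are not determined here.

\appendix
\section{The proof of Theorems \ref{thm:red}--\ref{thm:stat}}\label{app:upper}

\subsection{Estimates along a ray of defects}
Fix $\theta$, one feature point, and auxiliary variables with defects $(e,f)$. For $s\in\R$, let $a_l(s)$, $p_l(s)$, $\tilde a(s)$ and $\Pi(s)$ correspond to the defects $(se,sf)$. Then $F(a_L(0))=F(\tilde a(0))=R$. A dot denotes $d/ds$. The numbers $T$ and $\delta$ refer to $s=1$.

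\begin{lem}\label{lem:est}
Suppose $\sigma\in C^{k+1}$ and $|\sigma^{(j)}|\le B$ for $0\le j\le k+1$. Then, for $0\le s\le1$,
\begin{equation}\label{eq:est1}
1+\|a_L(s)\|\le T^k\eta,\qquad \|\dot a_L(s)\|\le T^k\Gamma\eta\|e\|.
\end{equation}
If also $\sigma\in C^{k+2}$ and $|\sigma^{(k+2)}|\le B$, then
\begin{equation}\label{eq:est2}
1+\|\tilde a(1)\|\le T^k(\eta+\Gamma\delta),\qquad \|\dot{\tilde a}(1)\|\le T^k\Gamma^2\|e\|\delta.
\end{equation}
\end{lem}

\begin{proof}
Replace $e$ and $f$ by their least-norm representatives, which preserves $\|e\|$, $\|e^+\|$ and $\|f\|$, and run the recursions in $\T$. The quotient map commutes with all operations and does not increase norms. It therefore suffices to work in $\T$.

Put $t=1/T\le1/8$. For a vector $g$ over $\T$ with homogeneous parts $g_{(j)}$, let $|g|_t=\sum_{j=0}^kt^j\|g_{(j)}\|$. Then
\begin{equation}\label{eq:norms}
T^{-k}\|g\|\le|g|_t\le2\|g\|,\qquad |g^+|_t\le2t\|g^+\|,\qquad |Wg|_t\le\|W\|_\tF|g|_t.
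\end{equation}
The norm of a homogeneous polynomial is the Frobenius norm of its symmetric coefficient tensor. Multiplication is the tensor product followed by symmetrization, which is an orthogonal projection. So the norm is submultiplicative on homogeneous polynomials. Summing over entries and degrees, with the Cauchy--Schwarz inequality for $g^\top h$, gives
\[
|g*h|_t\le|g|_t|h|_t,\qquad |g^\top h|_t\le|g|_t|h|_t.
\]
Let $\gamma=\exp(1/(2L))$, so that $\gamma^L<2$. If $|g^+|_t\le1/(2L)$, then \eqref{eq:act} yields
\begin{equation}\label{eq:sig}
|\sigma(g)^+|_t\le B(\exp|g^+|_t-1)\le B\gamma|g^+|_t,\qquad
|\sigma^{(i)}(g)*h|_t\le B\gamma|h|_t,
\end{equation}
for $i=1$, and also for $i=2$ under the second hypothesis. Finally, write
\[
\kappa_l=(1+B^2\|W_l\|_\tF^2)^{1/2},\qquad \Lambda_l=\kappa_1\cdots\kappa_l,\qquad \Lambda=\Lambda_{L-1},
\]
so that $\Gamma=8L^{3/2}\Lambda$.

\emph{Step 1: the variables $a_l$.} For $l<L$ and $0\le s\le1$, we claim that
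\begin{equation}\label{eq:small}
|a_l^+|_t\le2t\gamma^{l-1}\Lambda_l\Big(1+\sum_{j\le l}\|e_j^+\|\Big)
\le4t\sqrt L\Lambda(1+\|e^+\|^2)^{1/2}=\frac1{2L}.
\end{equation}
The second inequality is Cauchy--Schwarz. The first holds for $l=1$, because $a_1^+=W_1\xi+se_1^+$ and $|W_1\xi|_t=t\|W_1\|_\tF$. If it holds for $l\le L-2$, then \eqref{eq:sig} applies to $a_l$ and gives
\[
|a_{l+1}^+|_t\le\gamma\kappa_{l+1}|a_l^+|_t+2t\|e_{l+1}^+\|,
\]
which proves it for $l+1$.

It follows that $|a_L^+|_t\le\gamma\eta/(2L)\le\eta/2$. Also, $1+|a_L^0|\le1+B\sqrt M\|W_L\|_\tF+|b_L|\le\sqrt3\eta$. Since $T^k\ge8$, we obtain $1+\|a_L\|\le\sqrt3\eta+T^k\eta/2\le T^k\eta$.

\emph{Step 2: their derivatives.} With $e_L:=0$, we have
\begin{equation}\label{eq:adot}
\dot a_1=e_1,\qquad \dot a_{l+1}=W_{l+1}(\sigma'(a_l)*\dot a_l)+e_{l+1}.
\end{equation}
By \eqref{eq:norms}, \eqref{eq:sig} and induction,
\begin{equation}\label{eq:adotb}
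|\dot a_l|_t\le2\gamma^{l-1}\Lambda_l\sum_{j\le l}\|e_j\|\le4\sqrt L\Lambda_l\|e\|\qquad(l<L).
\end{equation}
One more step, starting from the middle expression, gives $|\dot a_L|_t\le2\gamma^{L-1}\sqrt L\Lambda\eta\|e\|\le\Gamma\eta\|e\|$. This proves \eqref{eq:est1}.

\emph{Step 3: the variables $p_l$.} Take $s=1$ and put $c_l=B\gamma\|W_{l+1}\|_\tF|p_{l+1}|_t+2\|f_l\|$ for $l<L$. Then $|p_l|_t\le c_l$, and
\[
c_{L-1}\le\gamma\eta+2\|f_{L-1}\|,\qquad c_l\le\gamma\kappa_{l+1}c_{l+1}+2\|f_l\|\quad(l\le L-2).
\]
Consequently,
\[
c_l\le\gamma^{L-l}\frac{\Lambda}{\Lambda_l}\Big(\eta+2\sum_{j\ge l}\|f_j\|\Big)\le4\sqrt L\frac{\Lambda}{\Lambda_l}(\eta^2+\|f\|^2)^{1/2}.
\]
Since $\|e\|^2(\eta^2+\|f\|^2)\le\delta^2$, we get
\begin{equation}\label{eq:cl}
c_l\|e\|\le4\sqrt L\,(\Lambda/\Lambda_l)\,\delta.
\end{equation}
Hence $|\sum_lp_l^\top e_l|_t\le2\sqrt L\|e\|\max_lc_l\le8L\Lambda\delta\le\Gamma\delta$. With Step 1, this is the first bound in \eqref{eq:est2}.

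\emph{Step 4: cancellation.} Suppose that $q_l=\sigma'(a_l)*(W_{l+1}^\top q_{l+1})+g_l$ for $l<L$. By \eqref{eq:adot},
\[
q_{l+1}^\top\dot a_{l+1}=(q_l-g_l)^\top\dot a_l+q_{l+1}^\top e_{l+1}.
\]
Summing over $l$ gives
\begin{equation}\label{eq:tele}
q_L\dot a_L=\sum_{l<L}(q_l^\top e_l-g_l^\top\dot a_l).
\end{equation}
First take $q=p$ and $g=sf$. Since $\tilde a(s)=a_L-s\sum_lp_l^\top e_l$, we find
\[
\dot{\tilde a}=-s\sum_{l<L}(f_l^\top\dot a_l+\dot p_l^\top e_l).
\]
Next take $q=\dot p$, for which $q_L=0$ and $g_l=f_l+\sigma''(a_l)*\dot a_l*(W_{l+1}^\top p_{l+1})$. Then \eqref{eq:tele} eliminates $\dot p$, and
\[
\dot{\tilde a}=-s\sum_{l<L}\big(2f_l+\sigma''(a_l)*\dot a_l*(W_{l+1}^\top p_{l+1})\big)^\top\dot a_l.
\]
At $s=1$, the bounds \eqref{eq:sig}, \eqref{eq:adotb}, \eqref{eq:cl} and $\|f\|\le\delta$ give
\[
|\dot{\tilde a}|_t\le\sum_{l<L}\big(4\|f_l\|\,|\dot a_l|_t+c_l|\dot a_l|_t^2\big)
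\le\big(16L\Lambda+64(L-1)L^{3/2}\Lambda^2\big)\|e\|\delta\le\Gamma^2\|e\|\delta.
\]
By \eqref{eq:norms}, this is the second bound in \eqref{eq:est2}.
\end{proof}

\subsection{The proof of Theorem \ref{thm:red}}
If $\sigma\in C^{k+1}$, then integration over $s\in[0,1]$, with \eqref{eq:mu} and \eqref{eq:est1}, gives
\begin{equation}\label{eq:diff}
|F(a_L)-R|^2\le\Gamma^2\eta^2T^{2k}\mu(\eta^2T^{2k})\|e\|^2.
\end{equation}
In general, mollify $\sigma$. The mollified functions satisfy the first hypothesis of Lemma \ref{lem:est} with the same $B$, and their derivatives up to order $k$ converge uniformly. For fixed $\theta$ and $a_1,\dots,a_{L-1}$, both sides of \eqref{eq:diff} pass to the limit. Now apply $(u+v)^2\le(1+\varepsilon)(u^2+\varepsilon^{-1}v^2)$ with $u=F(a_L)$ and $v=R-F(a_L)$, and average over $n$. The last assertion holds because $F(a_L)=R$ when $e=0$.\qed

\subsection{The proof of Theorem \ref{thm:exact}}
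The loss involves $F$, $\mu$, squared Euclidean norms and derivatives of $\sigma$ up to order $k+1$, so it is $C^1$. Put $\psi(s)=F(\tilde a(s))^2$. By \eqref{eq:mu}, $|F(v)|\le(1+\|v\|)\mu(\|v\|^2)^{1/2}$. Let $\bar\mu$ be the value of $\mu$ in \eqref{eq:Pi}. By \eqref{eq:est2}, $\mu(\|\tilde a(1)\|^2)\le\bar\mu$, and
\[
|\dot\psi(1)|\le2\bar\mu\,T^{2k}\Gamma^2(\eta+\Gamma\delta)\|e\|\delta
\le2\bar\mu\,T^{2k}\Gamma^2(1+\Gamma\|e\|)\delta^2\le\Pi(1).
\]
Here we used $\eta\|e\|\le\delta$ and $2(1+x)\le3(1+x^2)$. Applying this inequality to the defects $(se,sf)$ gives
\begin{equation}\label{eq:radial}
s|\dot\psi(s)|\le\Pi(s)\qquad(s>0).
\end{equation}
By \eqref{eq:Pi}, $\Pi(s)/s^2$ is a product of nonnegative nondecreasing functions of $s>0$. Therefore
\begin{equation}\label{eq:mono}
\Pi(s)\le s^2\Pi(1)\quad(0<s\le1),\qquad \dot\Pi(1)\ge2\Pi(1).
\end{equation}
It follows that $|F(\tilde a)^2-R^2|\le\int_0^1s\,\Pi(1)\,ds=\frac12\Pi(1)$. Averaging over $n$ proves \eqref{eq:main}.\qed

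\subsection{The proof of Theorem \ref{thm:stat}}
If $z\ne z^*(\theta)$, some point has $\Pi>0$. Along the ray of defects at that point, \eqref{eq:radial} and \eqref{eq:mono} give $\dot\psi(1)+\dot\Pi(1)\ge\Pi(1)>0$. Hence $\nabla_z\JE\ne0$.

At $z=z^*(\theta)$, the nonnegative $C^1$ function $\JE-\J$ vanishes, and so does its gradient. Thus $\nabla_z\JE=0$ and $\nabla_\theta\JE=\nabla\J$ there. This proves the assertions on stationary points.

If $\theta$ is a local or global minimizer of $\J$, then $(\theta,z^*(\theta))$ is one of $\JE$, because $\JE\ge\J$. Conversely, a minimizer of $\JE$ is stationary and so lies on the graph of $z^*$. The map $z^*$ is continuous and $\JE=\J$ on its graph, so $\theta$ is a minimizer of $\J$ of the same kind.\qed

\section{The proof of Theorem \ref{thm:lower}}\label{app:lower}
Split $\theta$ into $\theta_-=(\theta_1,\dots,\theta_l)$ and $\theta_+=(\theta_{l+1},\dots,\theta_L)$, and let $H(\theta)=\partial^2R/\partial\theta_-\partial\theta_+$.

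\subsection{The rank of the mixed Hessian}
\begin{lem}\label{lem:rank}
Under the hypotheses of Theorem \ref{thm:lower}, $\rank H(\theta)\ge\rho(M-d)$ for some $\theta$.
\end{lem}
\begin{proof}
We use two facts. First, the bilinear form $\lambda(vw)$ on $\A$ is nondegenerate. Indeed, if $\lambda(\xi^\alpha v)=\langle\partial^\alpha P,v\rangle=0$ for all $\alpha$, then $v=0$ by the definition of $\A$.

Second, let the entries of a vector $h$ generate $\A$ as an algebra with unit, and let $\tau$ be smooth and not a polynomial. Then the elements $\tau(w^\top h+b)$, with $w$ and $b$ real, span $\A$. This is the argument of \cite{LLPS}: their span is closed, so it contains the derivatives $\tau^{(|\alpha|)}(b)h^\alpha$ with respect to $w$ at $w=0$, and $b$ can be chosen to make the coefficient nonzero. Since $M\ge\rho$, some $M$ of these elements span $\A$.

We now choose the layers in order. All $a_j$ and $p_j$ below have zero defects.

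The entries of $\bx+\xi$ generate $\A$. Applying the second fact repeatedly, choose $\theta_1,\dots,\theta_{l-1}$ so that the entries of $\sigma(a_{l-1})$ span $\A$. Then $W_l\mapsto W_l\sigma(a_{l-1})$ maps onto $\A^M$. Fix $t_0$ with $\sigma'(t_0)\ne0$, and choose $\theta_l$ so that
\[
a_l=(t_0+\xi_1,\dots,t_0+\xi_d,\ t_0,\dots,t_0)^\top.
\]
By \eqref{eq:act} for a local inverse of $\sigma$, each $\xi_i$ is a polynomial in $\sigma(t_0+\xi_i)$. So the first $d$ entries of $\sigma(a_l)$ generate $\A$. By the second fact with $\tau=\sigma'$, we can choose $\theta_{l+1}$ so that the last $M-d$ columns of $W_{l+1}$ vanish and the entries of $\sigma'(a_{l+1})$ span $\A$.

For $j\ge l+2$, let all entries of $W_j$ be one, and let $b_j$ be the multiple of $\Bone$ for which $a_j^0=t_0\Bone$. The entries of each such $a_j$ are equal. Backward induction in \eqref{eq:f} shows that the entries of $W_{l+2}^\top p_{l+2}$ all equal one element with nonzero constant term. Such an element is invertible, so the entries of $p_{l+1}$ span $\A$.

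Now perturb these parameters. Vary $W_l$ linearly in $v\in\A^{M-d}$ so that $a_l$ changes by $(0,v)$. Replace the last $M-d$ columns of $W_{l+1}$ by $U\in\R^{M\times(M-d)}$, and subtract $\sigma(t_0)U\Bone$ from $b_{l+1}$. Then $a_{l+1}$ changes by
\[
U\big(\sigma(t_0\Bone+v)-\sigma(t_0)\Bone\big)=\sigma'(t_0)Uv+O(\|U\|_\tF\|v\|^2).
\]
By the chain rule, the differential of $a_L$ with respect to $a_{l+1}$ is $g\mapsto p_{l+1}^\top g$. Hence the restriction of $H$ to these directions is the bilinear form
\[
(v,U)\longmapsto\sigma'(t_0)\,\lambda\big((U^\top p_{l+1})^\top v\big).
\]
The vector $U^\top p_{l+1}$ ranges over all of $\A^{M-d}$. By the first fact, this form has rank $\rho(M-d)$.
\end{proof}

\subsection{Counting the auxiliary variables}
The set where $\rank H\ge\rho(M-d)>0$ is open and nonempty, and $R$ cannot vanish identically on it. Let $O$ be its open subset where $R\ne0$. Choose $\bar\theta\in O$ at which the Jacobian of $\theta\mapsto z_l(\theta)$ has maximal rank in $O$, and write $H=H(\bar\theta)$. By the constant rank theorem,
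\[
S=\{\theta:\ z_l(\theta)=z_l(\bar\theta)\}
\]
is, near $\bar\theta$, a $C^1$ manifold of codimension at most $m_l$. Let $V$ be its tangent space at $\bar\theta$, and let $V_\pm$ be the projections of $V$ to the spaces of $\theta_\pm$. Since $V\subset V_-\times V_+$,
\begin{equation}\label{eq:codim}
\codim V_-+\codim V_+\le m_l.
\end{equation}

For $\theta,\theta'\in S$, form the point with parameters $(\theta_-,\theta'_+)$ and with auxiliary variables $z_j(\theta)$ for $j\le l$ and $z_j(\theta')$ for $j\ge l$. The two prescriptions agree at $j=l$. Each $G_j$ has the same arguments there as at $(\theta,z(\theta))$ or at $(\theta',z(\theta'))$, so $G=0$. By (b),
\[
R(\theta_-,\theta'_+)=\sum_{j\le l}r_j\big(\theta_j,z_{j-1}(\theta),z_j(\theta)\big)+\sum_{j>l}r_j\big(\theta'_j,z_{j-1}(\theta'),z_j(\theta')\big).
\]
The derivative of the right side along a curve of points $\theta\in S$ does not depend on $\theta'$. Differentiating again along a curve of points $\theta'\in S$ gives $v^\top Hw=0$ for all $v\in V_-$ and $w\in V_+$. Thus $H$ maps $V_+$ into $V_-^\perp$, and $\rank H\le\codim V_-+\codim V_+$. With \eqref{eq:codim}, this proves $m_l\ge\rho(M-d)$.

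Suppose finally that the separation is exact. At a zero of $G$, the term $\omega\|G\|^2$ is differentiable with zero gradient, because $\omega$ is locally bounded and $G$ is $C^1$. By \eqref{eq:exactdef} and (b), such a point minimizes $r^2+\omega\|G\|^2-R^2$. If $R\ne0$ there, it follows that $\nabla R=\partial_\theta r$, the partial gradient with $z$ fixed.

Apply this at the points formed above, with $\theta,\theta'$ near $\bar\theta$. The gradient $\partial_{\theta_-}r$ involves only $r_1,\dots,r_l$, whose arguments do not depend on $\theta'$. So $\partial_{\theta_-}R(\bar\theta_-,\theta'_+)$ is constant for $\theta'\in S$ near $\bar\theta$, and $HV_+=0$. In the same way, $H^\top V_-=0$. Each codimension in \eqref{eq:codim} is therefore at least $\rank H$, and $m_l\ge2\rho(M-d)$.\qed

\end{document}
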